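# Optimal Multiplicative Efficiency in Diffusion Auctions and the Cost of Sybil-Proofness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a diffusion auction, buyers learn about a sale only through invitations from other buyers. Zhang, Li, Cao, Huang and Wang gave an individually rational, incentive compatible and weakly budget balanced auction whose expected welfare $W$ satisfies $\frac{1}{2\delta}W+\delta\ge v^*$, where $v^*\le 1$ is the highest valuation. They asked whether the additive term can be removed. We settle this question. For every $d\ge 2$, we give a randomized single-item mechanism that has the same three properties on all networks and achieves a purely multiplicative ratio of $(1+o(1))\ln d/\ln\ln d$ whenever some highest-value buyer has at most $d$ diffusion critical nodes. No bound on the valuations is needed, and $d=n$ covers every network with $n$ buyers. The ratio is optimal as $d\to\infty$, including its leading constant. The mechanism is not Sybil-proof, and this is unavoidable: under Sybil-proofness, no finite ratio is possible even with two buyers. For Sybil-proof mechanisms with a given additive error $\delta$, we reduce the factor $\frac1{2\delta}$ to $\ln(1/\delta)$. This is optimal up to a constant factor as $\delta\to0$, and exactly optimal among lotteries over deterministic mechanisms with these properties.

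**Keywords:** Auction · Mechanism Design · Social Network · Approximate Efficiency · Sybil-proofness

## 1 Introduction

In the diffusion auction model of Li et al. [9], a seller knows only a few members of a social network and depends on them to bring in the rest. Each buyer submits a bid and chooses which neighbors to invite. A mechanism should make honest participation harmless (individual rationality, IR), make honest bids and full invitations a dominant strategy (incentive compatibility, IC), and avoid a deficit (weak budget balance, WBB). Ideally it should also make fake identities useless (Sybil-proofness, SP).

The first three requirements already rule out full efficiency [8,12], so one looks for approximations. A mechanism is $(\epsilon,\delta)$-efficient if its expected welfare $W$ always satisfies $\epsilon W+\delta\ge v^*$, where $v^*$ is the highest valuation. The main efficiency theorem of Zhang et al. [14, Theorem 4] states that their mechanism $f$-PDM is $(\frac1{2\delta},\delta)$-efficient for valuations in $[0,1]$. This guarantee is useful only when the seller knows the scale of the valuations. On a path with valuations $0$ and $v$, the welfare of $f$-PDM is $v^2$, a vanishing fraction of the optimum as $v\to 0$. Accordingly, [14] asks whether $(\epsilon,0)$-efficiency is achievable. We study the quantitative form of that problem.

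> *What fraction of the optimal welfare can a diffusion auction guarantee without knowing anything about the valuations?*

### 1.1 Related Work

The information diffusion mechanism (IDM) [9] is IR, IC and WBB, but its welfare can be zero when the optimum is positive. We borrow its basic price, the highest bid that remains when a buyer is removed. Takanashi et al. [12] studied a trade-off between efficiency and budget balance, whereas we keep WBB as a hard constraint. The closest work is [14], whose model and benchmark we use.

Chen et al. [4] formalized Sybil attacks in diffusion auctions, designed SP mechanisms, and proved worst-case limitations for deterministic ones. Zhang et al. [14] used breadth-first orders to obtain Sybil-proofness, and we use this idea too. For $m$ units, their mechanism MUPDM is $(\frac{e}{2(e-1)\delta},m\delta)$-efficient if the seller has at least $m$ neighbors, but it is not SP. Its SP variant comes with no efficiency guarantee. Pan et al. [11] studied Sybil-proof auctions without a network.

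Two ingredients come from online selling. Cancelling a sale in exchange for compensation is the buyback model of Babaioff et al. [2] and Constantin et al. [5], and geometric rounding was used in that model by Ashwinkumar and Kleinberg [1]. There the compensation is a fraction of the cancelled bid or price. Ours is computed from other buyers' bids, and it also goes to intermediaries who bid zero. Randomizing a price on a logarithmic scale is a standard device in online search and trading [3,6,7], and fixed prices on networks were studied in [13]. Thus the mechanism in Section 4.2 combines known ideas, and the main contribution of Section 4 is its lower bounds.

### 1.2 Our contributions

**Table 1.** Single-item guarantees. All three mechanisms are IR, IC and WBB.

| Mechanism | SP | $\epsilon$ | Additive error | Requirement |
|---|---|---|---|---|
| $f$-PDM [14] | for suitable $f$ | $\frac1{2\delta}$ | $\delta$ | valuations in $[0,1]$ |
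| BDM (Thm. 3) | no | $(1+o(1))\frac{\ln d}{\ln\ln d}$ | $0$ | a highest-value buyer has at most $d$ critical nodes, with $d$ given |
| RPM (Thm. 6) | yes | $\ln\frac1\delta$ | $\delta$ | valuations in $[0,1]$, with $\delta$ given |

1) We propose the Buyback Diffusion Mechanism (BDM), whose ratio does not depend on the range of the valuations. With $n$ buyers, it is $((1+o(1))\ln n/\ln\ln n,\,0)$-efficient on every network. For any fixed bound on the distance from the seller, it achieves a constant ratio, however many buyers there are.

2) We prove a matching lower bound for all randomized IR, IC and WBB mechanisms (Theorem 4). In particular, no absolute constant $\epsilon$ permits $(\epsilon,0)$-efficiency.

3) We determine what Sybil-proofness costs. No IR, SP and WBB mechanism is $(\epsilon,0)$-efficient, even with two buyers (Theorem 5). As $\delta\to0$, the best factor is $\Theta(\log(1/\delta))$ (Theorems 6 and 7). Among lotteries over deterministic IR, SP and WBB mechanisms it is exactly $\ln(1/\delta)$ (Theorem 8). The upper bound is attained by a Random Price Mechanism (RPM), which also handles multiple units.

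Section 2 describes the model. Section 3 analyzes BDM and proves its optimality. Section 4 treats Sybil-proof mechanisms, and Section 5 concludes.

## 2 Preliminaries

A seller $s$ has one item and a set $r_s$ of neighbors. Buyer $i$ has a private valuation $v_i$ and a private neighbor set $r_i$. If invited, she reports a bid $v_i'$ and invitations $r'_i\subseteq r_i$. The *participants* are the buyers reachable from $s$ in the reported directed graph. As in [14], valuations and bids lie in $[0,1]$, except that Sections 3.1–3.5 allow all of $[0,\infty)$.

A mechanism maps the participants' reports to winning probabilities $\pi_i$ and expected payments $p_i$. It is *feasible* if $\sum_i\pi_i\le1$ and non-participants receive and pay nothing. All mechanisms are required to be feasible. The utility of buyer $i$ is $\pi_iv_i-p_i$. Under truthful reports, we write $W=\sum_i\pi_iv_i$ for the expected welfare and $v^*$ for the highest valuation of a participant.

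**Properties of mechanisms.** The following conditions must hold for all reports of the other buyers.

- **IR.** A buyer who bids her valuation has non-negative utility, whomever she invites.
- **IC.** Reporting $(v_i,r_i)$ maximizes the utility of buyer $i$.
- **WBB.** $\sum_ip_i\ge0$.
- **SP.** No buyer gains over truthful reporting by misreporting and creating extra identities. These identities carry any unused labels, bid arbitrarily, and may invite each other and her neighbors. Only she and her identities can invite them. She receives their allocations and makes their payments. Clearly SP implies IC.

A mechanism is *$(\epsilon,\delta)$-efficient* if $\epsilon W+\delta\ge v^*$ for every profile.

**Critical nodes.** Buyer $i$ is a *diffusion critical node* of a participant $j$, written $i\preceq j$, if every path from $s$ to $j$ contains $i$. We write $i\prec j$ if also $i\ne j$. This is the ancestor relation of the dominator tree [10], so the critical nodes of a buyer form a chain. The *depth* $d_j$ is the number of critical nodes of $j$, including $j$. It is at most the distance from $s$ to $j$.

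Let $N_{-i}$ be the set of participants $j$ with $i\not\preceq j$. The *breadth-first order* sorts the participants by distance from $s$, breaking ties by label. We use three facts that follow directly from the definitions.

- **(F1)** The set $N_{-i}$ is determined by the reports of its own members. The set of critical nodes of $i$ does not depend on $i$'s report.
- **(F2)** Suppose some edges are deleted. If $j$ still participates, then $N_{-j}$ can only shrink and $d_j$ can only grow. Otherwise, all remaining participants belong to the original $N_{-j}$.
- **(F3)** The list of buyers ahead of $i$ in breadth-first order is determined by the reports of buyers strictly closer to $s$ than $i$. All buyers on this list belong to $N_{-i}$.

We write $x^+=\max\{x,0\}$, $\max\emptyset=0$ and $\min\emptyset=\infty$.

## 3 Mechanism Design and Property Analysis

A buyer whose bid is far above all others must win with substantial probability. If she then invites a higher bidder, IC forces the seller either to honor that probability or to compensate her. The seller cannot honor every such promise. BDM therefore buys back the promises made to low bidders, using money collected from high bidders.

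### 3.1 Buyback Diffusion Mechanism

Fix an integer $d\ge2$ and a base $\rho>1$. The *rounded bid* $w_i$ is the largest integer power of $\rho$ that is at most $v'_i$, or $0$ if $v'_i=0$. Let $w^*=\max_i w_i$, and set
$$q_i=\max_{j\in N_{-i}}w_j,\qquad b_i=\max\Big\{q_i,\ \rho\max_{j\text{ ahead of }i}w_j\Big\}.$$

**Leaders.** Buyer $i$ is a *leader* if $w_i>0$ and $w_i\ge b_i$. The *predecessor* of any participant $i$ is the deepest leader $j\prec i$, if one exists. Let $a_i$ be the predecessor's rounded bid, or $0$ if there is no predecessor. Buyer $i$ is *eligible* unless she has a predecessor of depth greater than $d$.

**Anchors.** Buyer $j$ is an *anchor* if $w_j=w^*$ or $d_j>d$. Define
$$Q=\min\{q_j: j\text{ is an anchor}\}.$$
Let $Q_i$ be the value of $Q$ after replacing $i$'s bid by $0$, with the graph unchanged. The seller will collect a fixed fraction of $Q$, and all rewards will be paid from this amount.

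**Forks.** For $y\in r'_i$, let $h_{i,y}$ be the largest rounded bid of a participant other than $i$ when $i$ invites only $y$. Define the set of numbers
$$H_i=\{h_{i,y}: y\in r_i',\ h_{i,y}>q_i\}.$$
Buyer $i$ is a *fork* if $|H_i|\ge2$.

The remaining parameters are positive integers $k,l,g$ with $g\le\min\{k,l\}$ and weights $\lambda_1>0$, $\lambda_2,\lambda_3\ge0$. Put $K=\rho^k$, $L=\rho^l$ and $J=\rho^g$. We call the parameters *admissible* if
$$\lambda_1(k+2)+\lambda_2(k/g+2)+\lambda_3(l+3)\le1, \tag{1}$$
$$(\lambda_1+\lambda_2+\lambda_3)\frac dK+\frac{\lambda_3}{L}\Big(k+\frac1{\rho-1}\Big)\le\lambda_1. \tag{2}$$

**Definition 1 (BDM).** Given admissible parameters, every eligible buyer $i$ receives three offers.

| Offer | Weight $\lambda$ | Price $\beta_i$ | Buyback price $\tau_i$ |
|---|---|---|---|
| base | $\lambda_1$ | $b_i$ | $Q_i/K$ |
| jump | $\lambda_2$ | $\max\{b_i,\ Ja_i\}$ | $Q_i/K$ |
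| referral | $\lambda_3$ | $\max\{b_i,\ (\min H_i)/J\}$ | $\max\{Q_i/K,\ \min\{Q_i/L,\ Kq_i\}\}$ if $i$ is a fork; otherwise $Q_i/K$ |

She *keeps* an offer if $v'_i>0$ and $v'_i\ge\max\{\beta_i,\tau_i\}$. In that case she receives winning probability $\lambda$ and is charged $\lambda\beta_i$. Otherwise she receives the reward $\lambda(\tau_i-\beta_i)^+$. Probabilities, charges and rewards are summed over the three offers. Ineligible buyers receive and pay nothing.

Every finite price above is zero or a power of $\rho$. Hence $v'_i$ reaches a price exactly when $w_i$ does.

The base offer finances the rewards. The jump offer serves a leader who bids much more than her predecessor. When the last leader makes no such jump, the referral offer serves her predecessor instead. A fork might obtain a cheap referral offer by withholding some invitations, so she must receive that offer in the full network too. Her higher buyback price prevents too many of these offers from being kept.

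As an example, take $d=4$, $\rho=2$, $K=4$, $\lambda_1=1/4$ and $\lambda_2=\lambda_3=0$. Consider a path with bids $0,\frac1{16},\frac12,1$. The base prices are $0,0,\frac18,1$, and the buyback prices are $\frac18,\frac18,\frac1{64},\frac1{64}$. The first two buyers each receive $\frac1{32}$. The last two each win with probability $\frac14$ and are charged $\frac1{32}$ and $\frac14$. Thus $W=\frac38v^*$. This remains true after all bids are multiplied by $2^{-10}$, whereas $f$-PDM then obtains at most $2^{-10}v^*$.

### 3.2 Leaders, Anchors and Forks

**Lemma 1.** *If $i$ is a leader and $w_j>w_i$, then $i\prec j$. The leaders form a chain under $\prec$ with strictly increasing rounded bids. If $w^*>0$, there is a leader, and the last one has rounded bid $w^*$.*

*Proof.* Since $w_j>w_i\ge q_i$, we have $j\notin N_{-i}$, which proves the first claim. A leader's rounded bid exceeds every rounded bid ahead of her. Hence leaders have distinct rounded bids, and the second claim follows from the first. Finally, if $w^*>0$, the first buyer in breadth-first order with rounded bid $w^*$ is a leader. ∎

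**Lemma 2.** *The following statements hold.*

*(a) $Q_i$ is independent of $i$'s bid and cannot increase when she withdraws invitations.*

*(b) $Q_i\le w^*$. If $w_i<w^*$, then $Q_i\le Q$.*

*(c) If $d_i>d$, then $Q_i\le q_i$. At most $d$ buyers satisfy $Q_i>q_i$.*

*(d) If $i\prec j\prec j'$ are eligible leaders, then $Q_i\ge w_j$.*

*(e) If $w^*>0$, there is an eligible leader, and the last eligible leader $j$ satisfies $b_j\ge Q$ and $w_j\ge Q_j$.*

*Proof.* (a) Independence holds by definition. Set $i$'s bid to zero, and let $j$ be an anchor attaining $Q_i$. Now let $i$ withdraw some invitations, and apply (F2). If $j$ still participates, she is still an anchor and $q_j$ has not increased. Otherwise, every remaining rounded bid is at most the original $q_j$, and hence so is the new $Q_i$.

(b) The first claim is immediate. If $w_i<w^*$, setting $i$'s bid to zero preserves the set of anchors and increases no $q_j$.

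(c) If $d_i>d$, then $i$ is an anchor after her bid is set to zero, and $q_i$ is unchanged. Thus $Q_i\le q_i$. For the count, fix a buyer $x$ with $w_x=w^*$. If $Q_i>q_i$, then $d_i\le d$ and $w_x>q_i$, so $i\preceq x$. The critical nodes of $x$ have distinct depths, so there are at most $d$ such buyers.

(d) The predecessor of $j'$ is $j$ or a later leader. Since $j'$ is eligible, $d_j\le d$. Set $i$'s bid to zero and consider any anchor $x$. If $x$ has the highest rounded bid, then $w_x\ge w_{j'}>w_j$, so $j\prec x$ by Lemma 1 applied to the original profile. Otherwise $d_x>d\ge d_j$. In both cases $x\not\preceq j$, so $q_x\ge w_j$.

(e) The first leader is eligible. If $j$ is the last leader, then $w_j=w^*\ge Q_j$. Otherwise the next leader is ineligible, so $d_j>d$, and (c) gives $Q_j\le q_j\le w_j$. In both cases $j$ is an anchor, so $b_j\ge q_j\ge Q$. ∎

**Lemma 3.** *(a) If $i$ is a leader with $w_i<w^*$, then $w^*\in H_i$. (b) Distinct forks $i,j$ satisfy $q_i\ne q_j$.*

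*Proof.* Fix a buyer $x$ with $w_x=w^*$ and a simple path $P$ from $s$ to $x$.

(a) By Lemma 1, $i\prec x$. The path $P$ uses exactly one edge $(i,y)$ leaving $i$. Hence $h_{i,y}=w^*>q_i$.

(b) Every fork $i$ has $q_i<w^*$ and is therefore a critical node of $x$. So we may assume $i\prec j\preceq x$. Suppose that $q_i=q_j$, and consider any $y\in r'_i$ with $h_{i,y}>q_i$. When $i$ invites only $y$, some buyer with rounded bid above $q_j$ participates. Every path to that buyer contains $j$, so $j$ participates as well. The part of $P$ from $j$ to $x$ avoids $i$. Thus $x$ participates and $h_{i,y}=w^*$. It follows that $|H_i|\le1$, a contradiction. ∎

### 3.3 Individual Rationality and Incentive Compatibility

**Theorem 1.** *BDM is IR and IC on every network.*

*Proof.* Fix the reports of everyone except $i$. By (F1) and (F3), her report does not affect $q_i$, $b_i$, or which buyers $j\prec i$ are leaders. It therefore does not affect $a_i$. It also does not affect the depth of her predecessor, and hence her eligibility. If she is ineligible, her utility is always zero.

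Suppose she is eligible, and fix her invitations. In each offer, $\beta_i$ and $\tau_i$ are independent of her bid. Her utility from the offer is either $\lambda(v_i-\beta_i)$ or $\lambda(\tau_i-\beta_i)^+$. Bidding $v_i$ selects the larger one, namely
$$\lambda\big(\max\{v_i,\tau_i\}-\beta_i\big)^+\ge0. \tag{3}$$
It does so in all three offers simultaneously. This proves IR and the optimality of a truthful bid.

Now enlarge her set of invitations. By Lemma 2(a), $Q_i$ does not decrease. Each $h_{i,y}$ is independent of her other invitations, so $H_i$ can only grow, and a fork remains a fork. In every offer, therefore, $\beta_i$ does not increase and $\tau_i$ does not decrease. By (3), inviting all neighbors is optimal. ∎

### 3.4 Feasibility and the Seller's Revenue

**Lemma 4.** *The base, jump and referral offers are kept by at most $k+2$, $k/g+2$ and $l+3$ buyers, respectively.*

*Proof.* Fix one of the offers. Since $\beta_i\ge b_i$, the buyers who keep it are eligible leaders, say $i_1\prec\dots\prec i_c$. Assume $c\ge3$ and put $z=w_{i_{c-1}}$. For $t\le c-2$, Lemma 2(d) gives $Q_{i_t}\ge z$, and hence
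$$z/K\le w_{i_t}<z. \tag{4}$$
The interval $[z/K,z)$ contains $k$ powers of $\rho$. Thus $c\le k+2$.

For the jump offer, $w_{i_{t+1}}\ge Ja_{i_{t+1}}\ge Jw_{i_t}$. By (4), $J^{c-2}\le z/w_{i_1}\le K$, so $c\le k/g+2$.

For the referral offer, consider $i=i_t$ with $2\le t\le c-2$. If $i$ is not a fork, Lemma 3(a) gives $H_i=\{w^*\}$, so $w_i\ge w^*/J\ge z/L$. If $i$ is a fork, then $q_i\ge w_{i_1}\ge z/K$ by (4), so
$$w_i\ge\min\{Q_i/L,\ Kq_i\}\ge z/L.$$
These $c-3$ buyers have distinct rounded bids in $[z/L,z)$. Therefore $c\le l+3$. ∎

**Theorem 2.** *BDM is feasible and WBB on every network.*

*Proof.* Feasibility follows from Lemma 4 and (1). If $w^*=0$, there are no transfers. Otherwise, by Lemma 2(e), the last eligible leader keeps her base offer and is charged at least $\lambda_1Q$. All charges are non-negative, so it suffices to bound the total reward by $\lambda_1Q$.

Suppose buyer $i$ receives a positive reward from some offer. Then $\tau_i>\beta_i\ge q_i$ and $w_i<\tau_i\le Q_i\le w^*$. Lemma 2(b) gives $Q_i\le Q$. The reward is at most $\lambda\tau_i$, and there are two cases.

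*Case 1: $\tau_i=Q_i/K$.* Then $Q_i>q_i$. By Lemma 2(c), at most $d$ buyers receive such a reward in each offer. These rewards total at most $(\lambda_1+\lambda_2+\lambda_3)dQ/K$.

*Case 2: the offer is the referral offer, $i$ is a fork, and $\tau_i=\min\{Q_i/L,Kq_i\}$.* Then $0<q_i<Q/L$. By Lemma 3(b), the numbers $q_i$ arising in this case are distinct powers of $\rho$. At most $k$ of them lie in $[Q/(KL),Q/L)$, and for these we use $\tau_i\le Q/L$. For the others we use $\tau_i\le Kq_i$. These rewards total at most
$$\lambda_3\Big(\frac{kQ}{L}+K\sum_{t\ge1}\rho^{-t}\frac{Q}{KL}\Big)=\frac{\lambda_3Q}{L}\Big(k+\frac1{\rho-1}\Big).$$

By (2), the two bounds add up to at most $\lambda_1Q$. ∎

IR and WBB can also be made to hold for every outcome of the lottery. Collect buyer $i$'s charges only when she wins, scaled by $1/\pi_i$. The resulting amount is at most her bid. Pay all rewards only when the last eligible leader $j$ wins, scaled by $1/\pi_j$. The proof above shows that her charges cover them. Expected payments are unchanged, and the payment rule now has the form used in [14, Definition 1].

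### 3.5 Approximate Efficiency

**Lemma 5.** *If some buyer with valuation $v^*$ has depth at most $d$, then*
$$W\ge v^*\cdot\max\Big\{\frac{\lambda_1}{\rho},\ \min\Big\{\frac{\lambda_2}{\rho},\frac{\lambda_3}{J}\Big\}\Big\}.$$

*Proof.* Assume $v^*>0$, and let $j$ be the last leader, so that $w_j=w^*>v^*/\rho$. By Lemma 1, every earlier leader is a critical node of the buyer in the hypothesis, and so has depth at most $d$. Hence all leaders are eligible.

All buyback prices are at most $w^*/J$. Thus $j$ keeps her base offer, and $W\ge\lambda_1v^*/\rho$. If $w_j\ge Ja_j$, she also keeps her jump offer, and $W\ge\lambda_2v^*/\rho$.

Otherwise $j$ has a predecessor $i$ with $w_i>w^*/J$. Both sides are powers of $\rho$, so $w_i\ge\rho w^*/J>v^*/J$. By Lemma 3(a), the referral price of $i$ is at most $\max\{b_i,w^*/J\}\le w_i$. She therefore keeps that offer, and $W\ge\lambda_3v^*/J$. ∎

We can now state the main result.

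**Theorem 3.** *For every $d\ge2$, there are admissible parameters with the following properties. BDM is feasible, IR, IC and WBB on all networks and all valuations in $[0,\infty)$. Whenever some highest-value buyer has depth at most $d$, it satisfies $\epsilon_dW\ge v^*$, where*
$$\epsilon_d\le2\lceil\log_2d\rceil+4\qquad\text{and}\qquad\epsilon_d\le(1+o(1))\frac{\ln d}{\ln\ln d}\quad(d\to\infty).$$
*In particular, with $d=n$ it is $(\epsilon_n,0)$-efficient on all networks with at most $n$ buyers.*

*Proof.* By Theorems 1 and 2 and Lemma 5, only the parameters remain to be chosen. For the first bound, take
$$\rho=2,\quad k=\lceil\log_2d\rceil,\quad g=l=1,\quad\lambda_1=\frac1{k+2},\quad\lambda_2=\lambda_3=0.$$
Conditions (1) and (2) hold, and the ratio is at most $\rho/\lambda_1=2k+4$.

For the second bound, let $d$ be large, and put $\Lambda=\ln d$, $\gamma=1/\ln\Lambda$ and $\rho=e^\gamma$. Choose
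$$k=\Big\lceil\frac{\Lambda+2\ln\Lambda}{\gamma}\Big\rceil,\qquad l=\Big\lceil\frac{3\ln\Lambda}{\gamma}\Big\rceil,\qquad g=\Big\lfloor\frac{\ln\Lambda-5\ln\ln\Lambda}{\gamma}\Big\rfloor,$$
$$\lambda_1=\frac{\gamma}{k+2},\qquad\lambda_2=\frac{1-2\gamma}{k/g+2},\qquad\lambda_3=\frac{\gamma}{l+3}.$$
Then $1\le g\le\min\{k,l\}$, and (1) holds with equality. Moreover,
$$K\ge d\Lambda^2,\quad L\ge\Lambda^3,\quad J\le\gamma^5\Lambda,\quad\lambda_1\sim\frac{\gamma^2}{\Lambda},\quad\lambda_2\sim\frac1{\gamma\Lambda},\quad\lambda_3\sim\frac{\gamma^3}{3}.$$
The left side of (2) is $O(\Lambda^{-2})=o(\lambda_1)$, so the parameters are admissible. Finally, $\rho/\lambda_2\sim\gamma\Lambda$ and $J/\lambda_3=O(\gamma^2\Lambda)$. Lemma 5 gives the ratio $(1+o(1))\gamma\Lambda=(1+o(1))\ln d/\ln\ln d$. For each $d$, we use the better admissible choice. ∎

The seller can dispense with the parameter $d$ at a small cost.

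**Corollary 1.** *There is a single IR, IC and WBB mechanism such that, for every $D\ge4$, its ratio is $O(\log D\log\log D)$ whenever some highest-value buyer has depth at most $D$.*

*Proof.* For $t\ge1$, run BDM with $d=2^{2^t}$ with probability $1/(t(t+1))$. Mixing preserves the three properties. The least $t$ with $2^{2^t}\ge D$ gives the ratio $t(t+1)\cdot O(2^t/t)=O(t2^t)$. ∎

### 3.6 A Matching Lower Bound

Our lower bounds use three elementary facts. By IC, a buyer's winning probability and truthful utility are nondecreasing in her valuation. By IR, $p_i\le\pi_iv'_i$ in every profile. By IR and WBB, truthful utilities are non-negative and sum to at most $W\le1$.

The idea is to hide each positive buyer among many buyers of valuation zero, so that the seller cannot afford to compensate her. Consider the path $s\to1\to\dots\to TB$, divided into $T$ consecutive blocks of $B$ buyers. Independently in each block $t$, mark a uniformly random buyer $I_t$. Given $y_1,\dots,y_c\in(0,1]$ with $c\le T$, assign valuation $y_t$ to $I_t$ for $t\le c$, and valuation zero to everyone else.

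Let $U(y_1,\dots,y_{t-1};y)$ be the truthful utility of $I_t$ when her valuation is $y$ and the path ends at her, averaged over the marks.

**Lemma 6.** *Consider an IR, IC and WBB mechanism. On the full path, let $x_t$ and $u_t$ be the winning probability and utility of $I_t$. Let $\sigma_t$ be her truthful utility when her valuation is changed to zero. Then*
$$\sigma_t\ge\max\{0,\ u_t-y_tx_t\},\qquad\mathbf E[\sigma_t]\le1/B. \tag{5}$$
*Consequently,*
$$\sum_{t=1}^c\frac{U(y_1,\dots,y_{t-1};y_t)}{y_t}\le1+\frac1B\sum_{t=1}^c\frac1{y_t}. \tag{6}$$

*Proof.* A buyer of valuation zero can bid $y_t$ and obtain $u_t-y_tx_t$. Together with IR, this gives the first inequality.

Now fix all marks except $I_t$. The profile defining $\sigma_t$ has only zeros in block $t$, so it does not depend on $I_t$. The $B$ utilities in this block sum to at most $1$. Hence $\mathbf E[\sigma_t]\le1/B$.

Finally, $I_t$ can invite nobody, so $\mathbf E[u_t]\ge U(y_1,\dots,y_{t-1};y_t)$. By (5), the $t$-th term on the left of (6) is at most $\mathbf E[x_t]+1/(By_t)$. Sum over $t$ and use $\sum_tx_t\le1$. ∎

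**Theorem 4.** *If an IR, IC and WBB mechanism is $(\epsilon,0)$-efficient on all paths with at most $d$ buyers, then $\epsilon\ge(1-o(1))\ln d/\ln\ln d$.*

*Proof.* Let $d$ be large, and set
$$\Lambda=\ln d,\quad\gamma=(\ln\Lambda)^{-1/2},\quad T=\lfloor\Lambda/\ln\Lambda\rfloor-2,\quad B=\lfloor d/T\rfloor,\quad y_t=\Lambda^{t-T}\ \ (1\le t\le T).$$
Suppose the path ends at $I_t$ and she bids $\gamma y_t$. All other bids are at most $y_t/\Lambda$. By the efficiency guarantee, her winning probability $x$ satisfies
$$x\gamma y_t+y_t/\Lambda\ge\gamma y_t/\epsilon.$$
She pays at most $x\gamma y_t$. A buyer of valuation $y_t$ could make this bid, so IC yields
$$\frac{U(y_1,\dots,y_{t-1};y_t)}{y_t}\ge\frac{1-\gamma}{\epsilon}-\frac1{\gamma\Lambda}.$$
We have $\sum_t1/y_t\le\Lambda^T\le d/\Lambda^2$, $B\ge d/\Lambda$ and $T/(\gamma\Lambda)\le\gamma$. Thus (6) gives
$$(1-\gamma)T/\epsilon\le1+1/\Lambda+\gamma,$$
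that is, $\epsilon\ge(1-o(1))T$. ∎

## 4 Sybil-Proof Diffusion Auctions

BDM rewards intermediaries, so a buyer can profit by posing as several of them. We first show that no other mechanism with a multiplicative guarantee resists Sybil attacks either. We then determine the best guarantee with an additive error.

### 4.1 Impossibility of Multiplicative Efficiency

**Theorem 5.** *No IR, SP and WBB mechanism is $(\epsilon,0)$-efficient on the path $s\to1\to2$ for any finite $\epsilon$.*

*Proof.* Let $x(z)$ and $\phi(z)$ be buyer 1's winning probability and truthful utility when she is alone with valuation $z$. Put $\alpha=\lim_{z\downarrow0}x(z)$. Bidding $z'\in(0,z)$ gives her at least $\alpha(z-z')$. By WBB, her payment is non-negative. Hence
$$\alpha z\le\phi(z)\le zx(z).$$

Next consider the valuations $(0,b)$. Let $y(b)$ be buyer 2's winning probability, with limit $\alpha'$ as $b\downarrow0$. By the same underbidding argument, her utility is at least $\alpha'b$. She therefore pays at most $b(y(b)-\alpha')=o(b)$. By WBB, buyer 1's utility in this profile is $o(b)$.

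Fix $\gamma\in(0,1)$, and let $\pi_1,\pi_2$ be the winning probabilities at $(\gamma b,b)$. Buyer 1 can withhold her invitation, so her utility here is at least $\alpha\gamma b$. With valuation zero, she could bid $\gamma b$ and obtain at least $(\alpha-\pi_1)\gamma b$. The previous paragraph now implies
$$\pi_1\ge\alpha-o(1).$$

Finally, a lone buyer 1 with valuation $\sqrt b$ can produce the profile $(\gamma b,b)$ with one fake identity. By SP,
$$(\pi_1+\pi_2)(\sqrt b-b)\le\phi(\sqrt b)\le\sqrt b\,x(\sqrt b).$$
Thus $\pi_1+\pi_2\le\alpha+o(1)$, and so $\pi_2=o(1)$. The welfare at $(\gamma b,b)$ is at most $(\gamma+o(1))b$. Since $\gamma$ is arbitrary, the theorem follows. ∎

### 4.2 Random Price Mechanism

In this subsection the seller has $m\ge1$ identical units. Each buyer values only one unit, however many identities she uses. As in [14], the efficiency benchmark is the sum $\mathrm{OPT}$ of the $m$ highest valuations, or of all valuations if there are fewer than $m$ buyers.

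**Definition 2 (RPM).** Given $\delta\in(0,1)$, draw a price $p\in[\delta,1]$ with density $1/(p\ln(1/\delta))$. Visit the participants in breadth-first order. While units remain, sell one at price $p$ to each buyer who bids at least $p$.

**Theorem 6.** *RPM is IR, SP and WBB for every realized price. On every network, its expected welfare and expected revenue are both at least $(\mathrm{OPT}-m\delta)/\ln(1/\delta)$. In particular, it is $(\ln(1/\delta),m\delta)$-efficient.*

*Proof.* IR and WBB are immediate. By (F3), a buyer cannot change the list of buyers ahead of her, and all her fake identities come after her. If the units run out before her turn, no deviation obtains one. Otherwise, truthful reporting gives her $(v_i-p)^+$, the most she can obtain at price $p$. This proves SP.

Let $n(p)$ be the number of buyers with valuation at least $p$, and let $A$ be the set of buyers counted in $\mathrm{OPT}$. The expected revenue is
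$$\frac1{\ln(1/\delta)}\int_\delta^1\min\{m,n(p)\}\,dp=\frac{\sum_{i\in A}(v_i-\delta)^+}{\ln(1/\delta)}.$$
The welfare is at least the revenue. ∎

Since $\ln(1/\delta)\le1/(e\delta)$, this improves the factors of $f$-PDM and MUPDM for every given $\delta$. Unlike those mechanisms, RPM takes $\delta$ as a parameter. Remark 1 below removes this dependence at a small cost.

### 4.3 Optimality

We return to a single item. For a given mechanism, let $\omega(z)$ be the infimum of its welfare over all path profiles with highest valuation $z$.

**Theorem 7.** *Every IR, SP and WBB mechanism satisfies*
$$\sum_{t\ge1}4^t\,\omega(4^{-t})\le8.$$
*If it is $(\epsilon,\delta)$-efficient with $\delta\in(0,1)$, then $\epsilon\ge(\log_4(1/\delta)-3)/8$.*

*Proof.* Use the marked path of Section 3.6, and put $z_t=4^{t-T}$ for $1\le t\le T$. For $S\subseteq\{1,\dots,t-1\}$, define
$$\psi(S,t)=U\big((z_j)_{j\in S};z_t\big)/z_t\ge0,$$
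where the values indexed by $S$ occupy the first $|S|$ blocks in increasing order.

Let $A$ be a uniformly random subset of $\{1,\dots,T\}$. Write $A_t=A\cap\{1,\dots,t-1\}$ and $\Psi_t=\mathbf E[\psi(A_t,t)]$. Apply (6) to $(z_t)_{t\in A}$ and take expectations. The event $t\in A$ is independent of $A_t$, so
$$\frac12\sum_{t=1}^T\Psi_t\le1+\frac{4^T}{B}. \tag{7}$$

Fix $t<T$. Consider the path with marked valuations $(z_j)_{j\in A_t\cup\{t\}}$, ending at the buyer of valuation $z_t$. Let $x_j$ be the winning probability of the buyer of valuation $z_j$, averaged over the marks.

Suppose this buyer instead had valuation $z_{t+1}$ and no neighbors. She could bid $z_j$ and reproduce the rest of the path with fake identities. Each of her identities would pay at most $z_t$ times its winning probability. Her utility would therefore be at least $x_j(z_{t+1}-z_t)=\frac34x_jz_{t+1}$. By SP,
$$x_j\le\tfrac43\,\psi(A_j,t+1). \tag{8}$$

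Conditional on $A_j$, we have $A_{t+1}=A_j$ with probability $2^{-(t+1-j)}$. Since $\psi\ge0$, it follows that
$$\mathbf E[\psi(A_j,t+1)]\le2^{t+1-j}\,\Psi_{t+1}.$$
The welfare on the path above is at least $\omega(z_t)$. Each $j<t$ belongs to $A$ with probability $\frac12$, independently of $A_j$. Hence (8) gives
$$\frac{\omega(z_t)}{z_t}\le\frac43\Big(2+\sum_{j<t}\frac12\cdot4^{j-t}\,2^{t+1-j}\Big)\Psi_{t+1}\le4\Psi_{t+1}.$$
Sum over $t<T$ and use (7). Letting $B\to\infty$ and then $T\to\infty$ proves the first claim.

For the second claim, we have $\epsilon\,\omega(z)\ge z-\delta$. With $c=\lfloor\log_4(1/\delta)\rfloor$, we obtain
$$8\epsilon\ge\sum_{t=1}^c(1-4^t\delta)\ge c-\tfrac43\ge\log_4(1/\delta)-3.\qquad∎$$

**Remark 1.** The first claim has a converse up to the factor $8$. Given $\alpha_t\ge0$ with $\sum_t\alpha_t\le1$, use the price $4^{-t}$ in RPM with probability $\alpha_t$. Then $W\ge\alpha_t4^{-t}$ whenever $v^*\ge4^{-t}$. The choice $\alpha_t=1/(t(t+1))$ gives one SP mechanism that is $(O(\log^2(1/\delta)),\delta)$-efficient for all $\delta\le\frac12$ simultaneously.

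RPM satisfies its incentive and budget constraints for every outcome of its randomness. Within this class, its factor cannot be improved at all.

**Theorem 8.** *Let $\delta\in(0,1)$. If a probability distribution over deterministic IR, SP and WBB mechanisms is $(\epsilon,\delta)$-efficient on paths, then $\epsilon\ge\ln(1/\delta)$.*

*Proof.* Fix $\delta=z_0<z_1<\dots<z_T<1$ and a positive $\xi$ smaller than every gap $z_t-z_{t-1}$. On the marked path, draw the valuations $y_t$ independently and uniformly from $[z_t-\xi,z_t]$. Let $X_j$ be the event that $I_j$ wins on the full path. For $t\ge j$, let $X_j^t$ be the event that she wins when the path ends at $I_t$, under the same deterministic mechanism. We claim that, for $0<\eta\le1-z_T$,
$$\Pr[X_j^t\setminus X_j]\le\frac\eta\xi+\frac1{B\eta}. \tag{9}$$

Fix the deterministic mechanism, the marks, and $y_1,\dots,y_{j-1}$. Let $\phi(y)$ be the truthful utility of $I_j$ when she has valuation $y$ and no neighbors. On $X_j^t$, she can use fake identities to reproduce the path up to $I_t$ and win at a total cost of at most $y_j$. Hence $\phi(y_j+\eta)\ge\eta$ by SP.

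Since $\phi$ is nondecreasing, the set of $y$ with $\phi(y)<\eta\le\phi(y+\eta)$ has length at most $\eta$. Thus the probability that $X_j^t$ occurs and $\phi(y_j)<\eta$ is at most $\eta/\xi$.

If instead $\phi(y_j)\ge\eta$, her utility on the full path is at least $\eta$. If she does not win there, (5) gives $\sigma_j\ge\eta$. By (5) and Markov's inequality, this last event has unconditional probability at most $1/(B\eta)$. This proves (9).

Take $\eta=B^{-1/2}$ and let $B\to\infty$. The efficiency guarantee on the path ending at $I_t$ gives
$$z_t-\xi-\delta\le\epsilon\sum_{j\le t}z_j\Pr[X_j]+o(1).$$
Multiply this inequality by $1/z_t-1/z_{t+1}$ for $t<T$, and by $1/z_T$ for $t=T$. The multipliers with $t\ge j$ add up to $1/z_j$. Summing over $t$ yields
$$\sum_{j=1}^T\frac{z_j-z_{j-1}}{z_j}-\frac{\xi}{z_1}\le\epsilon\sum_{j=1}^T\Pr[X_j]+o(1)\le\epsilon+o(1).$$
Now let $\xi\to0$, and then refine the partition with $z_T\to1$. The sum on the left tends to $\int_\delta^1dz/z=\ln(1/\delta)$. ∎

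## 5 Conclusions and Future Work

Purely multiplicative efficiency is achievable in IR, IC and WBB diffusion auctions. Its optimal ratio is $(1+o(1))\ln d/\ln\ln d$, where $d$ bounds the number of critical nodes of a highest-value buyer. Under Sybil-proofness an additive error $\delta$ becomes necessary, and the optimal factor is $\Theta(\log(1/\delta))$.

Three questions remain. First, Theorems 6 and 7 differ by a constant factor for mechanisms whose properties hold only in expectation. Second, we do not know how much of the loss in Corollary 1 is necessary when no depth bound is given. Third, it would be interesting to extend BDM to several units and determine how the optimal multiplicative ratio depends on the supply.

## References

1. Ashwinkumar, B.V., Kleinberg, R.: Randomized online algorithms for the buyback problem. WINE (2009). arXiv:0908.0043
2. Babaioff, M., Hartline, J.D., Kleinberg, R.: Selling ad campaigns: online algorithms with cancellations. ACM EC (2009)
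3. Blum, A., Sandholm, T., Zinkevich, M.: Online algorithms for market clearing. J. ACM 53(5) (2006)
4. Chen, H., Deng, X., Wang, Y., Wu, Y., Zhao, D.: Sybil-proof diffusion auction in social networks. AAMAS (2023). arXiv:2211.01984
5. Constantin, F., Feldman, J., Muthukrishnan, S., Pál, M.: An online mechanism for ad slot reservations with cancellations. SODA (2009)
6. El-Yaniv, R., Fiat, A., Karp, R.M., Turpin, G.: Optimal search and one-way trading online algorithms. Algorithmica 30(1) (2001)
7. Lavi, R., Nisan, N.: Competitive analysis of incentive compatible on-line auctions. ACM EC (2000)
8. Li, B., Hao, D., Zhao, D.: Incentive-compatible diffusion auctions. IJCAI (2020). arXiv:2001.06975
9. Li, B., Hao, D., Zhao, D., Zhou, T.: Mechanism design in social networks. AAAI (2017). arXiv:1702.03627
10. Lengauer, T., Tarjan, R.E.: A fast algorithm for finding dominators in a flowgraph. ACM TOPLAS 1(1) (1979)
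11. Pan, M., Mazorra, B., Schlegel, C., Mamageishvili, A.: On Sybil-proof mechanisms. arXiv:2407.14485 (2024)
12. Takanashi, S., Kawasaki, T., Todo, T., Yokoo, M.: Efficiency in truthful auctions via a social network. arXiv:1904.12422 (2019)
13. Zhang, T., Zhao, D., Zhang, W., He, X.: Fixed-price diffusion mechanism design. arXiv:1905.05450 (2019)
14. Zhang, X., Li, Z., Cao, Y., Huang, Y., Wang, H.: Probabilistic mechanism design in diffusion auctions. arXiv:2605.17221 (2026)
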